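\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\exc}{\mathsf{excess}_\gamma}
\newcommand{\Pdim}{\mathrm{Pdim}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Active Learning with Abstention\\ for General Regression Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

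\begin{document}
\maketitle

\begin{abstract}
Abstention lets an active learner save exponentially many labels without any noise condition. For a regression class with pseudo dimension $d$ and value function disagreement coefficient $\theta$, Zhu and Nowak reach Chow's excess error $\eps$ with about $\theta d\gamma^{-2}\log^3(1/\eps)$ labels, where $\frac12-\gamma$ is the cost of abstaining. We improve this to $\theta\min\{\theta,d\}\gamma^{-2}\log(1/\eps)$ for every class, convex or not, up to factors polylogarithmic in $\theta/\gamma$ and $\log(1/\eps)$. We prove a lower bound that matches up to such factors when $\log(\theta/\gamma)\lesssim\min\{\theta,d\}$ and $\log(\theta/\gamma)\lesssim\log(1/\eps)\le\theta^{1/3}$. The bound with $\theta d$ is attained by an algorithm that makes $\wt O(\sqrt\theta\, d/(\eps\gamma))$ calls to a regression oracle, compared with $\wt O(\theta d/(\eps\gamma^3))$ previously. This algorithm also tolerates misspecification of order $\gamma/\sqrt\theta$, however small $\eps$ is, and this tolerance is optimal up to a constant. The bound with $\theta^2$ uses a very large unlabeled sample, and we show that it is not attainable in general with a sample of polynomial size.
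\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled, in the hope of needing far fewer labels than a passive learner. Examples whose labels are nearly fair coin flips defeat this hope: they force a label complexity polynomial in the inverse accuracy \citep{kaariainen2006}. \citet{puchkin2021} showed that this obstacle disappears if the classifier may abstain at a cost $\frac12-\gamma$, as in \citet{chow1970}. \citet{zhu2022} then obtained the same kind of savings with a square loss regression oracle. For a class with pseudo dimension $d$ and value function disagreement coefficient $\theta$, their main theorem gives Chow's excess error $\eps$, with probability $1-2\delta$, from
\begin{equation}\label{eq:zn}
O\Big(\frac{\theta d}{\gamma^2}\,\log^2\frac{\theta d}{\eps\gamma}\,\log\frac{\theta d}{\eps\gamma\delta}\Big)\ \text{ labels}
\qquad\text{and}\qquad
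\wt O\Big(\frac{\theta d}{\eps\gamma^3}\Big)\ \text{ oracle calls.}
\end{equation}

This result leaves three questions. First, all dependence of the label bound on $\eps$ is logarithmic, so the power of the logarithm sets the rate of convergence. With the other parameters fixed, \eqref{eq:zn} gives error $\exp(-cn^{1/3})$ after $n$ labels. Is $\exp(-cn)$ possible? Second, must $\theta$ and $d$ multiply? Third, the extension of \eqref{eq:zn} to misspecified classes requires approximation error at most $\eps$, so the model has to be exponentially accurate in the number of labels. Is that necessary? This paper answers the three questions for general classes.

\subsection{Problem setting}

Examples $x\in\cX$ are drawn independently from an unknown distribution $\cD$. Each has a hidden label $y\in\{0,1\}$ with $\PP(y=1\mid x)=\eta(x)$. The learner may request the label of an example it has drawn, and each example has only one label. Throughout, $\eps,\delta,\gamma\in(0,\frac12)$. Logarithms are natural unless marked otherwise, $C$ and $c$ denote positive universal constants, and we make the usual measurability assumptions.

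\paragraph{Function approximation.}
The learner is given a class $\cF$ of functions $\cX\to[0,1]$ and an upper bound $d\ge1$ on its pseudo dimension $\Pdim(\cF)$. This is the VC dimension of the sets $\{(x,\zeta):f(x)>\zeta\}$, $f\in\cF$. The problem is \emph{realizable} if $\eta\in\cF$. It has \emph{misspecification at most $\kappa$} if $\sup_x|\bar f(x)-\eta(x)|\le\kappa$ for some $\bar f\in\cF$. We write $\|f\|_\mu^2=\E_{x\sim\mu}f(x)^2$.

\begin{definition}[Value function disagreement coefficient; \citealp{foster2021,zhu2022}]
For $\gamma_0>0$, let $\theta(\cF,\gamma_0)$ be the least $\theta\ge1$ such that
\begin{equation}\label{eq:theta}
\mu\big(\{x:\ \exists f\in\cF,\ |f(x)-f_0(x)|>u,\ \|f-f_0\|_\mu\le r\}\big)\le\theta\,\frac{r^2}{u^2}
\end{equation}
for all $f_0\in\cF$, all distributions $\mu$ on $\cX$, all $r>0$ and all $u>\gamma_0$.
\end{definition}

Letting $u$ decrease to $\gamma_0$ shows that \eqref{eq:theta} also holds at $u=\gamma_0$. From now on, $\theta$ is a known upper bound on $\theta(\cF,\gamma/4)$. This is the coefficient in the efficient guarantee of \citet[Theorem 5]{zhu2022}. Their Theorem 4, which assumes exact confidence bounds, uses the scale $\gamma/2$.

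\paragraph{Regression oracle.}
Given weights $w_i\ge0$ and labeled examples $(x_i,y_i)\in\cX\times\{0,1\}$, the oracle returns a minimizer of $\sum_iw_i(f(x_i)-y_i)^2$ over $\cF$. Ties are broken by a fixed rule. We measure computation by the number of oracle calls.

\paragraph{Chow's excess error.}
A classifier $h:\cX\to\{0,1,\bot\}$ pays $1$ for a mistake and $\frac12-\gamma$ for the abstention $\bot$. Its Chow's excess error $\exc(h)$ is its expected cost minus that of the Bayes classifier $h^\star=\ind(\eta\ge\frac12)$. Equivalently, $\exc(h)=\E_{x\sim\cD}\,\exc(h;x)$, where
\begin{equation}\label{eq:excess}
\exc(h;x)=\begin{cases}|\eta(x)-\frac12|-\gamma,&h(x)=\bot,\\ |2\eta(x)-1|\cdot\ind(h(x)\ne h^\star(x)),&\text{otherwise.}\end{cases}
\end{equation}
Following \citet{zhu2022}, $h$ \emph{abstains properly} if $h(x)=\bot$ implies $|\eta(x)-\frac12|\le\gamma$.

\subsection{Why does the scale $\gamma/\sqrt\theta$ matter?}

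The following informal picture underlies all our results. To act correctly at $x$, it is enough to know $\eta(x)$ to within $\gamma/2$. By \eqref{eq:theta}, an estimate with $L_2(\mu)$ error $c\gamma/\sqrt\theta$ certifies this accuracy on half of $\mu$. The learner can settle that half and start again on the rest. It therefore solves $\log(1/\eps)$ regression problems, each at the same accuracy $\gamma/\sqrt\theta$. Approximation errors below this accuracy do no harm.

One such problem can be solved in two ways. Least squares takes about $d\cdot\theta/\gamma^2$ labels. Alternatively, one can estimate $\eta$ separately at about $\theta$ points, which takes about $\theta\cdot\theta/\gamma^2$ labels.

In the other direction, perturbations of size $\gamma/\sqrt\theta$ can separate the members of a class well enough to bring its disagreement coefficient down to $\theta$. Yet a label carries only about $\gamma^2/\theta$ nats of information on such a perturbation. Our lower bound builds a class in which nearly $d\log(1/\eps)$ nats must be learned at this slow rate.

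\subsection{Contributions and paper organization}

In the informal statements, $\delta$ is constant. The notation $\lesssim$ and $\gtrsim$ in these statements hides factors polylogarithmic in $\theta/\gamma$ and in $\log(1/\eps)$, but no power of $\log(1/\eps)$. Our first result improves both bounds in \eqref{eq:zn}.

\begin{theorem}[Informal]
For every class, Chow's excess error $\eps$ is achievable with $\lesssim\theta d\gamma^{-2}\log(1/\eps)$ labels and $\wt O(\sqrt\theta\,d/(\eps\gamma))$ oracle calls. This remains true under misspecification $c\gamma/\sqrt\theta$. Under misspecification $C\gamma/\sqrt\theta$, some classes require $\Omega(1/(\eps\gamma))$ labels.
\end{theorem}

Our second result identifies the minimax label complexity when only labels are counted.

\begin{theorem}[Informal]
Every realizable problem can be solved with $\lesssim\theta\min\{\theta,d\}\gamma^{-2}\log(1/\eps)$ labels. In the parameter range stated in Section~\ref{sec:lower}, some classes require $\gtrsim\theta\min\{\theta,d\}\gamma^{-2}\log(1/\eps)$ labels.
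\end{theorem}

These results have two limitations. The lower bound matches in all parameters at once only for $\log(1/\eps)\le\theta^{1/3}$. For smaller $\eps$, it still shows that $\theta\gamma^{-2}\log(1/\eps)$ labels are needed. Also, the algorithm that replaces $d$ by $\theta$ is not efficient. Section~\ref{sec:pool} shows that its use of a large unlabeled sample is unavoidable.

\paragraph{Paper organization.}
Section~\ref{sec:efficient} gives the efficient algorithm. Section~\ref{sec:minimax} gives the bound without pseudo dimension and the main lower bound. Section~\ref{sec:extensions} treats limited unlabeled data and misspecification. The proofs are in the appendix.

\subsection{Additional related work}

The algorithm of \citet{zhu2022} builds on \citet{krishnamurthy2019}. Later, \citet{sekhari2023} bounded the number of queries in selective sampling by an online regression regret times an eluder dimension or a disagreement coefficient. Their lower bound is in terms of the star number and does not show that the two factors must multiply. \citet{ganju2025} study convex classes under the standard excess error and a structural condition weaker than realizability. Like us, they fit a new model in each epoch and piece the models together.

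Several of our tools come from the theory of binary classes. Halving the uncertain region with fresh samples goes back to \citet{balcan2006} and \citet{hanneke2007}. Detecting uncertainty by adding an artificial example to an oracle call appears in \citet{beygelzimer2010} and, for regression, in \citet{krishnamurthy2019}. Removing noise by repeated queries is due to \citet{kaariainen2006}. \citet{hanneke2015} simulate such queries by partitioning the input space, and they relate the worst-case disagreement coefficient to the star number. Our leave-one-out argument is a real-valued version of the bounds on disagreement regions in \citet{hanneke2016}.

Misspecification thresholds of the form ``gap over the square root of a dimension'' are known in reinforcement learning and linear bandits \citep{du2020,lattimore2020,zhang2023}. Our lower bound for limited unlabeled data uses the principle that bounded independence plus noise resembles full independence \citep{haramaty2018}. We prove the version we need.

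\section{Efficient active learning at a fixed regression accuracy}\label{sec:efficient}

Algorithm~\ref{alg:main} maintains a region $R_m$ on which it has not yet chosen an action. It converts estimates of $\eta$ into actions by the rule
\[
\phi(v)=\bot\ \text{ if }|v-\tfrac12|\le\tfrac\gamma2,\qquad \phi(v)=\ind(v>\tfrac12)\ \text{ otherwise.}
\]
Its parameters, with $C$ sufficiently large, are
\begin{equation}\label{eq:params}
\begin{gathered}
r=\frac{\gamma}{256\sqrt\theta},\qquad \lambda=\frac{\gamma}{192\,\theta},\qquad M=\max\Big\{1,\Big\lceil\log_2\frac{12r}{\eps}\Big\rceil\Big\},\\
n=\Big\lceil\frac{C}{r^2}\Big(d\log\frac1r+\log\frac M\delta\Big)\Big\rceil,\qquad U=\Big\lceil\frac{18rn}{\eps}\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Halving with a regression oracle}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $R_1=\cX$.
\FOR{$m=1,\dots,M$}
\STATE Draw examples until $n$ of them lie in $R_m$ or $U$ have been drawn. Query those in $R_m$, and call the labeled sample $S_m$.
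\STATE Let $\wh L_m$ be the average square loss on $S_m$ (zero if $S_m$ is empty), and let $\wh f_m=\argmin_{f\in\cF}\wh L_m(f)$.
\IF{$|S_m|<n$ or $m=M$}
\STATE Set $\wh h=\ind(\wh f_m\ge\frac12)$ on $R_m$ and \textbf{return} $\wh h$.
\ENDIF
\STATE Define, for evaluation on demand,
\[
g_{m,x,y}=\argmin_{f\in\cF}\big\{\wh L_m(f)+\lambda(f(x)-y)^2\big\},\quad
R_{m+1}=\Big\{x\in R_m:\max_{y\in\{0,1\}}|g_{m,x,y}(x)-\wh f_m(x)|>\frac\gamma4\Big\}.
\]
\STATE Set $\wh h=\phi\circ\wh f_m$ on $R_m\setminus R_{m+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A point stays unresolved if one artificial example of weight $\lambda$ can move the fit there by more than $\gamma/4$. This test takes two oracle calls and computes no confidence bounds. The analysis shows that a single value of $\lambda$ works for every class. It is large enough to expose every wrong action, and small enough that at most half of $R_m$ stays unresolved.

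\begin{theorem}\label{thm:main}
Suppose the problem is realizable or, more generally, has misspecification at most $\gamma/(256\sqrt\theta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a classifier that abstains properly and has Chow's excess error at most $\eps$. On every run, it queries at most
\[
Mn=O\Big(\frac{\theta}{\gamma^2}\Big(d\log\frac\theta\gamma+\log\frac{\log(2/\eps)}{\delta}\Big)\log\frac1\eps\Big)
\]
labels, and it uses $\wt O(\sqrt\theta\,d/(\eps\gamma))$ unlabeled examples and oracle calls. Evaluating $\wh h$ at a point takes at most $2M=O(\log(1/\eps))$ oracle calls.
\end{theorem}

\begin{itemize}
\item \textbf{Comparison to \citet{zhu2022}.} Up to a constant, the label bound is never larger than \eqref{eq:zn}. It has one factor $\log(1/\eps)$ in place of three, and $\log(1/\delta)$ no longer multiplies $d$.
\item \textbf{Standard excess error.} Abstention is proper, so the conversions to standard excess error in \citet[Section 3.1]{zhu2022} still apply. For example, if $|\eta-\frac12|>\gamma$ almost surely, then $\wh h$ almost never abstains and has standard excess error at most $\eps$.
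\end{itemize}

\paragraph{Computational efficiency.}
Up to logarithms, the number of oracle calls is smaller than in \eqref{eq:zn} by a factor $\sqrt\theta/\gamma^2$. It is also below the bound $\wt O(\theta d/(\eps\gamma))$ that \citet{zhu2022} obtain for convex classes.

\section{Minimax label complexity}\label{sec:minimax}

\subsection{Removing the pseudo dimension}

The coefficient $\theta$ only concerns disagreements larger than $\gamma/4$, whereas the pseudo dimension counts variation at all scales. Thus $d$ can be arbitrarily large compared with $\theta$. In that case it is cheaper to estimate $\eta$ accurately at a few points. A label cannot be resampled, so Algorithm~\ref{alg:cells} (Appendix~\ref{app:cells}) averages the labels of examples that $\cF$ can barely tell apart.

\begin{theorem}\label{thm:cells}
Suppose the problem is realizable and $\Pdim(\cF)<\infty$. With probability at least $1-\delta$, Algorithm~\ref{alg:cells} returns a classifier that abstains properly and has Chow's excess error at most $\eps$. On every run, its number of labels is
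\[
O\Big(\frac{\theta\log(1/\gamma)}{\gamma^2}\Big(\theta\log\frac1\gamma+\log\frac{\log(2/\eps)}{\delta}\Big)\log\frac1{\eps\delta}\Big).
\]
\end{theorem}

\subsection{A matching lower bound}\label{sec:lower}

We say that a family of problems \emph{requires $n$ labels} if every learner, on some problem in the family, has probability less than $2/3$ of reaching Chow's excess error $\eps$ with at most $n$ labels. In all our lower bounds, the learner knows $\cD$ and has unlimited computation.

\begin{theorem}\label{thm:lower}
Let $\gamma\le\frac1{12}$ and $\Lambda=\log(\theta/\gamma)$. Suppose $\min\{\theta,d\}\ge C\Lambda$ and $\log(1/\eps)\ge50\Lambda$. There is a class $\cF$ with $\Pdim(\cF)\le d$ and $\theta(\cF,\gamma/4)\le\theta$ whose realizable problems require
\[
\frac{c\,\theta}{\gamma^2}\Big(\min\{\theta,d\}\cdot L+\log\frac1\eps\Big)\ \text{ labels,}\qquad\text{where }\ L=\max\Big\{1,\Big\lfloor\frac{\min\{\log(1/\eps),\theta^{1/3}\}}{50\Lambda}\Big\rfloor\Big\}.
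\]
This holds even if the learner may query arbitrary points, with an independent label each time.
\end{theorem}

Suppose in addition that $\log(1/\eps)\le\theta^{1/3}$. Then Theorems~\ref{thm:main}, \ref{thm:cells} and~\ref{thm:lower} place the worst-case label complexity, at confidence $2/3$, between $c/\Lambda$ and $C\Lambda^2$ times
\[
\frac{\theta\min\{\theta,d\}}{\gamma^2}\log\frac1\eps .
\]
In particular, no bound of order $\theta(d+\log(1/\eps))/\gamma^2$ or $(\theta+d)\log(1/\eps)/\gamma^2$ holds for general classes, even with extra powers of $\Lambda$. We do not know whether the full product is necessary when $\log(1/\eps)$ is much larger than $\theta^{1/3}$.

The hard class is indexed by the leaves of a tree of depth $L$ and degree $e^{\Theta(\min\{\theta,d\})}$. Each node carries a sparse random subset of its parent's set. The function of a leaf rises by a small step on each set along its path, and it exceeds $\frac12$ only on the last one. It also carries a random perturbation of size about $\gamma/\sqrt\theta$. Sparsity keeps the pseudo dimension from growing with $L$. The steps and the perturbation together keep the disagreement coefficient from growing with $L$. The steps reveal at most a $3/8$ fraction of the information in the leaf, so the rest must come from the perturbation.

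\section{Extensions}\label{sec:extensions}

\subsection{Limited unlabeled data}\label{sec:pool}

When unlabeled data are limited, the product $\theta d$ is necessary even for $d\gg\theta$.

\begin{theorem}\label{thm:pool}
Let $\gamma\le\frac1{12}$, $\eps\le\gamma/12$ and $\theta\ge C$. Let $U$ be a positive integer, and suppose $d\ge C\log(U/\eps)$. There is a class with $\Pdim(\cF)\le d$ and $\theta(\cF,\gamma/4)\le\theta$ whose realizable problems require
\[
c\,\min\Big\{\frac{\theta d}{\gamma^2\log(U/\eps)},\ \frac1{\eps\gamma}\Big\}
\]
labels from learners that draw at most $U$ examples.
\end{theorem}

Hence, for $\eps\le\gamma/(\theta d)$, the label bound of Theorem~\ref{thm:main} is optimal up to logarithms among learners with polynomially many unlabeled examples. In this range, matching Theorem~\ref{thm:cells} requires $\log U=\wt\Omega(d/\theta)$ once $d/\theta$ exceeds the logarithmic factors.

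\subsection{The threshold for model misspecification}

\citet[Theorem 9]{zhu2022} assume $\kappa\le\eps$ and obtain excess error $\wt O(\eps\theta)$. Theorem~\ref{thm:main} shows that misspecification up to $\gamma/(256\sqrt\theta)$ costs nothing, for any $\eps$. A constant factor more can destroy the exponential savings.

\begin{theorem}\label{thm:mis}
Let $\gamma\le\frac1{12}$, $\eps\le\gamma/12$ and $\theta\ge C$. There is a class with $\Pdim(\cF)\le2$ and $\theta(\cF,\gamma/4)\le\theta$ for which the problems with misspecification at most $28\gamma/\sqrt\theta$ require $c/(\eps\gamma)$ labels.
\end{theorem}

\appendix

\section{Disagreement coefficient and stars}\label{app:stars}

As in \citet{foster2021}, a \emph{$u$-star} centered at $f_0\in\cF$ is a finite list of pairs $(x_i,f_i)\in\cX\times\cF$ such that, for every $i$,
\[
|f_i(x_i)-f_0(x_i)|>u\qquad\text{and}\qquad\sum_{j\ne i}(f_i(x_j)-f_0(x_j))^2\le u^2 .
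\]
We call $f_i$ the \emph{witness} of $x_i$. The points of a star are necessarily distinct.

\begin{lemma}\label{lm:star-upper}
Every $(\gamma/2)$-star has at most $5\theta\lceil\log_2(2/\gamma)\rceil$ points.
\end{lemma}
\begin{proof}
Group the indices by the interval $(u,2u]$ that contains $|f_i(x_i)-f_0(x_i)|$, where $u=2^j\gamma/2$ and $0\le j<\lceil\log_2(2/\gamma)\rceil$. Let $\mu$ be uniform on a group of $t$ points. Each witness in the group has $\|f_i-f_0\|_\mu^2\le(4u^2+\gamma^2/4)/t\le5u^2/t$. So \eqref{eq:theta} gives $1\le5\theta/t$.
\end{proof}

\begin{lemma}\label{lm:star-converse}
Suppose that $|f(x)-f'(x)|\in[0,\gamma/4]\cup(\gamma,6\gamma]$ for all $f,f'\in\cF$ and all $x$. If no $\gamma$-star has more than $S\ge1$ points, then $\theta(\cF,\gamma/4)\le144S$.
\end{lemma}
\begin{proof}
Fix $f_0,\mu,r$ and $u>\gamma/4$, and let $A$ be the set in \eqref{eq:theta}. We may assume $u\le6\gamma$, as otherwise $A$ is empty. For each $x\in A$ there is $f_x\in\cF$ with $\|f_x-f_0\|_\mu\le r$ and $|f_x(x)-f_0(x)|>\gamma$.

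Draw $n=\lceil\gamma^2/(2r^2)\rceil$ independent points from $\mu$. Call $i$ good if $x_i\in A$ and $\sum_{j\ne i}(f_{x_i}-f_0)^2(x_j)\le\gamma^2$. Given $x_i\in A$, this sum has mean at most $(n-1)r^2\le\gamma^2/2$. By Markov's inequality, $i$ is good with probability at least $\mu(A)/2$. The good indices form a $\gamma$-star, so $S\ge n\mu(A)/2\ge\mu(A)\gamma^2/(4r^2)$. Hence $\mu(A)u^2/r^2\le144S$.
\end{proof}

The next class is used in three of the lower bounds.

\begin{example}\label{ex:threshold}
Let $\gamma\le\frac1{12}$, $\eps\le\gamma/12$ and $\theta\ge64\cdot720$. Put $s=\lfloor\theta/720\rfloor$, $a=\gamma/\sqrt s\le\gamma/8$ and $N=\lfloor\gamma/(3\eps)\rfloor\ge4$. For an integer $K\ge1$, let $\cD$ be uniform on $\cX=[N]\times[K]$. For $w\in[N]$ and $\sigma:\cX\to\{\pm1\}$, define
\[
\eta_w(z,j)=\tfrac12-3\gamma+5\gamma\,\ind(z=w),\qquad f_{w,\sigma}(z,j)=\eta_w(z,j)+a\,\sigma(z,j)\,\ind(z<w).
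\]
For a family $\Sigma$ of sign functions, let $\cF_\Sigma=\{f_{w,\sigma}:w\in[N],\sigma\in\Sigma\}$. Write $\cF_+$ for the case in which $K=1$ and $\Sigma$ contains only the constant $+1$.
\end{example}

\begin{lemma}\label{lm:threshold}
We have $\theta(\cF_\Sigma,\gamma/4)\le\theta$ and $\Pdim(\cF_+)\le2$. Moreover, each classifier $h$ determines an index $\wh w$ such that, if $\eta$ is $\eta_w$ or some $f_{w,\sigma}$ and $\exc(h)\le\eps$, then $\wh w=w$.
\end{lemma}
\begin{proof}
Consider a $\gamma$-star with center $f_{w_0,\sigma_0}$, points $(z_i,j_i)$ and witnesses $f_{w_i,\sigma_i}$. Exactly one of $w_i$ and $w_0$ equals $z_i$. The $i$-th witness then differs from the center by more than $\gamma$ on all of $\{z_i\}\times[K]$, so the $z_i$ are distinct.

If $z_i\ne w_0$, then $w_i=z_i$. In this case the witness differs from the center by exactly $a$ at every point whose first coordinate is strictly between $w_0$ and $z_i$. At most $\gamma^2/a^2=s$ star points can lie there. Applying this to the farthest $z_i$ on each side of $w_0$ bounds the star by $2s+3\le5s$ points. Lemma~\ref{lm:star-converse} gives the first claim.

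For $\cF_+$, each set $\{w:f_{w,+1}(x)>\zeta\}$ is an interval. Three intervals produce at most seven membership patterns, so $\Pdim(\cF_+)\le2$.

Finally, all these functions satisfy $|\eta-\frac12|\ge2\gamma$ and have Bayes classifier $\ind(z=w)$. By \eqref{eq:excess}, $\exc(h)\le\eps$ implies $\cD(h\ne h^\star)\le\eps/\gamma\le1/(3N)$. The Bayes classifiers of different $w$ disagree on mass $2/N$, so at most one $w$ qualifies.
\end{proof}

\section{Concentration results}

Let $\mathcal N(\alpha)$ be the largest $\alpha$-covering number of $\cF$ in an empirical $L_1$ metric. \citet{haussler1995} shows that $\mathcal N(\alpha)\le e(d+1)(2e/\alpha)^d$ for $\alpha\le1$. In this section, $\wh L$ is the average square loss on $k$ independent labeled examples with marginal $\mu$ and regression function $\eta$. We do not assume $\eta\in\cF$.

\begin{lemma}[{\citealp{lee1996}; \citealp[Theorem 11.4]{gyorfi2002}}]\label{lm:uniform}
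For every $\rho>0$, with probability at least $1-14\,\mathcal N(\rho/40)\,e^{-ck\rho}$, all $f\in\cF$ satisfy
\[
\wh L(f)-\wh L(\eta)\ge\tfrac12\|f-\eta\|_\mu^2-\rho .
\]
\end{lemma}
This is the cited theorem with $B=1$, $\epsilon=\frac12$ and $\alpha=\beta=\rho$.

\begin{lemma}\label{lm:single}
If $\sup_x|\bar f(x)-\eta(x)|\le\kappa$, then $\wh L(\bar f)-\wh L(\eta)\le2\kappa^2+\rho$ with probability at least $1-e^{-k\rho/10}$.
\end{lemma}
\begin{proof}
The variable $Z=(\bar f(x)-y)^2-(\eta(x)-y)^2$ satisfies $|Z|\le1$, $\E Z\le\kappa^2$ and $\E Z^2\le4\kappa^2$. Apply Bernstein's inequality with deviation $\kappa^2+\rho$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:efficient}}

Let $p_m=\cD(R_m)$, $\mu_m=\cD(\cdot\mid R_m)$ and $n_m=|S_m|$. When $n_m\ge1$, put $\rho_m=r^2n/n_m$ and $\Delta_m(f)=\wh L_m(f)-\wh L_m(\wh f_m)$. Fix $\bar f\in\cF$ with $\sup_x|\bar f(x)-\eta(x)|\le r$. The supporting lemmas follow the main proof.

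\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each epoch uses at most $n$ labels and $U$ examples. Finding the last region that contains a given point takes at most $2M$ oracle calls. Training therefore makes at most $M+2M^2U$ calls, and the resource bounds follow from \eqref{eq:params}.

Work on the event of Lemma~\ref{lm:event}, and let $m$ be the last epoch. By Lemma~\ref{lm:sound}, $\exc(\wh h;x)\le0$ outside $R_m$. The classifier never abstains on $R_m$, so by \eqref{eq:excess} it abstains properly. On $R_m$, a wrong prediction implies $|2\eta-1|\le2|\wh f_m-\eta|$. Hence $\exc(\wh h)\le p_m$, and when $n_m\ge1$, \eqref{eq:event} also gives
\begin{equation}\label{eq:last}
\exc(\wh h)\le2p_m\|\wh f_m-\eta\|_{\mu_m}\le6\,p_m\,r\sqrt{n/n_m}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $n_m=n$, then $m=M$, and $p_M\le2^{1-M}$ by Lemma~\ref{lm:halve}. So \eqref{eq:last} is at most $12r2^{-M}\le\eps$.
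\item If $r^2n<n_m<n$, then $p_m\le3n_m/U$ by Lemma~\ref{lm:event}. So \eqref{eq:last} is at most $18rn/U\le\eps$.
\item If $n_m\le r^2n$, then $p_m\le3r^2n/U\le\eps$ by the same lemma.\qedhere
\end{itemize}
\end{proof}

\subsection{Supporting lemmas}

\begin{lemma}\label{lm:event}
With probability at least $1-\delta$, the following hold in every epoch that is run. If $n_m<n$, then $Up_m\le2n_m+r^2n$. If $n_m\ge1$, then
\begin{equation}\label{eq:event}
\Delta_m(\bar f)\le4\rho_m\qquad\text{and}\qquad\|f-\eta\|_{\mu_m}^2\le2\Delta_m(f)+8\rho_m\quad\text{for all }f\in\cF .
\end{equation}
\end{lemma}
\begin{proof}
Condition on the earlier epochs and imagine that all $U$ examples are drawn. The number $K$ that lie in $R_m$ is binomial with mean $Up_m$, and $n_m=\min\{K,n\}$. The first claim is trivial if $Up_m\le r^2n$. Otherwise, by the Chernoff bound, it fails with probability at most $\PP(K<Up_m/2)\le e^{-r^2n/8}$.

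Given $n_m\ge1$, the sample $S_m$ is i.i.d.\ with marginal $\mu_m$. We have $\rho_m\ge r^2$ and $n_m\rho_m=nr^2$. By Lemmas~\ref{lm:uniform} and~\ref{lm:single}, except with probability $14\,\mathcal N(r^2/40)e^{-cnr^2}+e^{-nr^2/10}$,
\[
\wh L_m(f)-\wh L_m(\eta)\ge\tfrac12\|f-\eta\|_{\mu_m}^2-\rho_m\ \text{ for all }f\in\cF,\qquad \wh L_m(\bar f)-\wh L_m(\eta)\le3\rho_m .
\]
These inequalities give $-\rho_m\le\wh L_m(\wh f_m)-\wh L_m(\eta)\le3\rho_m$, and \eqref{eq:event} follows. For $C$ large in \eqref{eq:params}, the failure probability is at most $\delta/M$ per epoch.
\end{proof}

The next two lemmas hold on this event for each epoch $m$ before the last. In such an epoch $n_m=n$, so $\rho_m=r^2\le\lambda\gamma/256$.

\begin{lemma}\label{lm:sound}
If $x\in R_m\setminus R_{m+1}$, then $\exc(\wh h;x)\le0$.
\end{lemma}
\begin{proof}
Suppose not, and let $v=\wh f_m(x)$. By symmetry between the labels, we may assume that either $\phi(v)=0$ and $\eta(x)>\frac12$, or $\phi(v)=\bot$ and $\eta(x)>\frac12+\gamma$. In both cases $v\le\frac{1+\gamma}2$ and $\eta(x)>v+\gamma/2$. Thus $v+3\gamma/8\le\bar f(x)\le1$.

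Let $g=g_{m,x,1}$. Since $x\notin R_{m+1}$, we have $g(x)\le v+\gamma/4$. Therefore
\[
(1-g(x))^2-(1-\bar f(x))^2\ge\Big(1-v-\frac\gamma4\Big)^2-\Big(1-v-\frac{3\gamma}8\Big)^2\ge\frac\gamma8\Big(1-\frac{13\gamma}8\Big)>\frac\gamma{64}.
\]
Comparing the minimizer $g$ with $\bar f$ now gives
\[
\lambda\gamma/64<\wh L_m(\bar f)-\wh L_m(g)\le\Delta_m(\bar f)\le4r^2\le\lambda\gamma/64,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lm:halve}
We have $\mu_m(R_{m+1})\le\frac12$.
\end{lemma}
\begin{proof}
For $x\in R_{m+1}$, choose $g=g_{m,x,y}$ with $u=|g(x)-\wh f_m(x)|>\gamma/4$. Comparing $g$ with $\wh f_m$ gives
\[
\Delta_m(g)\le\lambda\big((\wh f_m(x)-y)^2-(g(x)-y)^2\big)\le2\lambda u .
\]
Also $8r^2\le\lambda u/8$. By \eqref{eq:event} and the triangle inequality,
\[
\|g-\wh f_m\|_{\mu_m}^2\le\big(\sqrt{33/8}+\sqrt{1/8}\big)^2\lambda u\le6\lambda u .
\]
Let $u_j=2^j\gamma/4$ for $j\ge0$. Apply \eqref{eq:theta} with center $\wh f_m$, threshold $u_j$ and squared radius $12\lambda u_j$. It shows that the points with $u\in(u_j,2u_j]$ have $\mu_m$-mass at most $12\theta\lambda/u_j$. The sum over $j$ is $96\theta\lambda/\gamma=\frac12$.
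\end{proof}

\section{Proofs of results in Section~\ref{sec:minimax}}

Parameters are local to each subsection. Supporting lemmas are in Appendix~\ref{app:support}.

\subsection{The bound without pseudo dimension}\label{app:cells}

With $C$ sufficiently large, set
\[
k=\big\lceil10\theta\lceil\log_2(2/\gamma)\rceil\big\rceil,\quad M=\Big\lceil\log_2\frac5{\eps\delta}\Big\rceil,\quad n=\Big\lceil\frac{C(k+\log(M/\delta))}{\gamma^2}\Big\rceil,\quad U=\Big\lceil\frac{C(k+\log(M/\delta))}{\eps}\Big\rceil,
\]
and let $\alpha=\gamma/(8\sqrt k)$. Given a finite partition of $\cX$ into cells, write $\bar\eta(x)$ for the $\cD$-average of $\eta$ over the cell of $x$.

\begin{algorithm}[ht]
\caption{Halving with simulated repeated labels}\label{alg:cells}
\begin{algorithmic}[1]
\STATE Build the partition of Lemma~\ref{lm:partition} with $\xi=\alpha\delta/(5MU)$. Set $R_1=\cX$.
\FOR{$m=1,\dots,M$}
\STATE Draw $U$ fresh \emph{candidates}. Exit the loop if fewer than $k$ lie in $R_m$. Otherwise let $x_1,\dots,x_k$ be the first $k$ that do.
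\STATE For each $i$, draw fresh examples until $n$ lie in the cell of $x_i$. Query these, and let $\bar y_i$ be their mean label.
\STATE Let $V_m=\{f\in\cF:\sum_i(f(x_i)-\bar y_i)^2\le\gamma^2/16\}$, and exit the loop if it is empty. Let $I_m(x)$ be the smallest closed interval containing $\{f(x):f\in V_m\}$.
\STATE Let $R_{m+1}=\{x\in R_m: I_m(x)\text{ has length greater than }\gamma\}$.
\STATE On $R_m\setminus R_{m+1}$, set $\wh h(x)=\bot$ if $I_m(x)\subseteq[\frac12-\gamma,\frac12+\gamma]$, and $\wh h(x)=\ind(\min I_m(x)>\frac12)$ otherwise.
\ENDFOR
\STATE Set $\wh h=0$ on the remaining region and \textbf{return} $\wh h$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
The algorithm uses at most $Mkn$ labels, which is the stated bound. It terminates almost surely, since the cell of each candidate has positive mass.

\emph{Accuracy of the averages.} Call an epoch \emph{accurate} if it obtains $k$ points and $\sum_i(\bar y_i-\eta(x_i))^2\le\gamma^2/16$. By Lemma~\ref{lm:partition}, Markov's inequality and a union bound, all candidates satisfy $|\eta-\bar\eta|\le\alpha$ except with probability $2\delta/5$.

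Given $x_1,\dots,x_k$, consider the vector $e=(\bar y_i-\bar\eta(x_i))_{i\le k}$. Hoeffding's inequality gives $\PP(\langle v,e\rangle>\tau)\le e^{-2n\tau^2}$ for each unit vector $v$. The sphere has a $\frac12$-net of size at most $5^k$, so
\[
\PP(\|e\|_2>\gamma/8)\le5^ke^{-n\gamma^2/128}\le\delta/(5M).
\]
Since $\alpha\sqrt k=\gamma/8$, every epoch that obtains $k$ points is accurate, except with total probability $3\delta/5$.

\emph{Resolved points.} In an accurate epoch, $\eta\in V_m$, so $\eta(x)\in I_m(x)$. An interval of length at most $\gamma$ either lies in $[\frac12-\gamma,\frac12+\gamma]$ or avoids $\frac12$. Hence $\exc(\wh h;x)\le0$ on $R_m\setminus R_{m+1}$, and abstention there is proper. It remains to show that the final region has mass at most $\eps$.

\emph{Shrinkage.} In an accurate epoch, every $f\in V_m$ has $\sum_i(f(x_i)-\eta(x_i))^2\le\gamma^2/4$. So $R_{m+1}$ is contained in
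\[
A(x_1,\dots,x_k)=\Big\{x:\ \exists f\in\cF,\ |f(x)-\eta(x)|>\frac\gamma2,\ \sum_{i\le k}(f(x_i)-\eta(x_i))^2\le\frac{\gamma^2}4\Big\}.
\]
Condition on the past and on the epoch obtaining $k$ points. These points are then i.i.d.\ from $\mu_m=\cD(\cdot\mid R_m)$. Add an independent point $x_{k+1}\sim\mu_m$. The indices $i\le k+1$ with $x_i\in A((x_j)_{j\ne i})$ form a $(\gamma/2)$-star centered at $\eta$. By Lemma~\ref{lm:star-upper}, there are at most $k/2$ of them. Exchangeability gives $\E\,\mu_m(A(x_1,\dots,x_k))\le\frac12$.

Let $G_m$ be the event that epochs $1,\dots,m$ are all accurate. We have shown that
\[
\E[\cD(R_{m+1})\ind_{G_m}]\le\tfrac12\,\E[\cD(R_m)\ind_{G_{m-1}}].
\]
By Markov's inequality, $\PP(G_M,\ \cD(R_{M+1})>\eps)\le2^{-M}/\eps\le\delta/5$. Finally, by the Chernoff bound, the probability that some epoch with $\cD(R_m)>\eps$ obtains fewer than $k$ points is at most $\delta/5$. The failure probabilities sum to at most $\delta$.
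\end{proof}

\subsection{The lower bound}

In each of our lower bounds, $\cD$ is the same for all problems in the family. The unlabeled examples can therefore be regarded as part of the learner's randomness. We stop the learner when it would exceed $n$ labels, and we bound its average success probability over the family. For Theorem~\ref{thm:lower}, it then suffices to consider deterministic learners that make exactly $n$ queries at arbitrary points.

We use the following form of Fano's inequality. Suppose $w$ is uniform on a finite set $W$, the output is a function of the labels $y$, and each output succeeds for at most $H<|W|$ values of $w$. Then
\begin{equation}\label{eq:fano}
\PP(\text{success})\le\frac{I(w;y)+\log2}{\log(|W|/H)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to give one class for each of the two terms. Steps 1--5 treat the first term and Step 6 treats the second. Set
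\begin{gather*}
s=\lfloor\theta/5040\rfloor,\qquad a=\gamma/\sqrt s,\qquad Q=\lceil(s/\gamma)^3\rceil,\qquad q=Q^8,\qquad t=\Big\lfloor\frac{\min\{d,s\}}{12\log Q}\Big\rfloor,\\
B=Q^{4t}=q^{t/2},\qquad N=q^{L+1},\qquad H=4L+8,\qquad \nu=\lceil34\log N\rceil .
\end{gather*}
We have $\log Q\le3\Lambda$, so $\log N\le48L\Lambda$. We also have $50L\Lambda\le\log(1/\eps)$ and $L^3\Lambda\le\max\{\Lambda,\theta/\Lambda^2\}$. If the constant $C$ in the theorem is large, then $\theta/\Lambda$ and $\Lambda$ are both large. It follows that $t\ge1$ and
\begin{equation}\label{eq:sizes}
\frac{\min\{d,s\}}6\le\log B\le\frac{\min\{d,s\}}3,\qquad s\ge\nu(256L^2+1),\qquad H\le B^{1/8},\qquad\eps<\frac\gamma N .
\end{equation}

\textbf{Step 1: a tree of sets.}
Let $\cD$ be uniform on $\cX=[N]$. Consider the complete $B$-ary tree of depth $L$, and write $v|k$ for the ancestor of a node $v$ at depth $k$. The root carries the set $\cX$. Every other node $v$ carries a set $R_v$, obtained by keeping each point of its parent's set independently with probability $1/q$. With positive probability, both of the following hold:
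\begin{itemize}
\item[(i)] every leaf $w$ has $|R_w|\ge t$;
\item[(ii)] every set of $t$ points is contained in $R_v$ for at most $H$ nodes $v$.
\end{itemize}
Indeed, $|R_w|$ is binomial with mean $q\ge2t$. So (i) fails with probability at most $B^Le^{-q/8}\le e^{s^2-q/8}<\frac12$.

For (ii), the nodes whose sets contain $t$ given points form a subtree containing the root. If it has more than $H$ nodes, then it contains a rooted subtree with exactly $H$ edges. Encoding a rooted subtree by its depth-first walk shows that there are at most $(4B)^H$ with $H$ edges. Each of them retains the $t$ points at all its nodes with probability $q^{-tH}$. So (ii) fails with probability at most
\[
N^t(4Bq^{-t})^H\le q^{t(L+1)-tH/4}=q^{-t}<\tfrac12 .
\]
Fix sets that satisfy (i) and (ii).

For $A\subseteq\cX$, call a node $v$ \emph{$A$-heavy} if $|R_v\cap A|\ge t$. If $|A|\le Q/2$, then by (ii) there are at most $|A|^tH\le2^{-t}B^{3/8}$ such nodes. In that case
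\begin{equation}\label{eq:heavy}
\#\{\text{nodes that are $A$-heavy or have an $A$-heavy parent}\}<2^{-t}B^2 .
\end{equation}

\textbf{Step 2: the class.}
For a leaf $w$, define the \emph{level} $\ell_w(x)=\max\{k:x\in R_{w|k}\}$. Write $k^+=\min\{k+1,L\}$. Note that whether $\ell_w(x)=k$ depends on $w$ only through $w|k^+$. Put
\[
b_k=\tfrac12-3\gamma+\frac{k\gamma}{8L}\quad(0\le k<L),\qquad b_L=\tfrac12+2\gamma .
\]
Given bits $\sigma(x,v)\in\{0,1\}$, to be chosen in Step 4, let $\cF$ consist of the functions
\[
f_w(x)=b_{\ell_w(x)}+a\,\sigma\big(x,\,w|\ell_w(x)^+\big),\qquad w\text{ a leaf}.
\]
By \eqref{eq:sizes}, $a\le\gamma/(16L)$. This gives the following facts.
\begin{itemize}
\item All values lie in $[\frac14,\frac34]$ and are at least $2\gamma$ away from $\frac12$. The Bayes classifier of $f_w$ is the indicator of $R_w$.
\item All differences $|f_w(x)-f_{w'}(x)|$ lie in $[0,\gamma/4]\cup(\gamma,6\gamma]$.
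\item If $\ell_w(x)\ne\ell_{w'}(x)$, then $|f_w(x)-f_{w'}(x)|\ge\gamma/(16L)\ge a$.
\end{itemize}

\textbf{Step 3: the pseudo dimension.}
Take a set $A$ of $\lceil2\log_2B\rceil$ points, with one threshold for each point. We have $t\le|A|\le Q/2$, so the root is $A$-heavy. For a leaf $w$, let $u$ be the first node on its path that is not $A$-heavy, or $u=w$ if there is none.

In the first case, $u$ determines $f_w$ on $A\setminus R_u$, and $|A\cap R_u|<t$. In the second case, $u$ determines $f_w$. So each $u$ accounts for at most $2^t$ threshold patterns on $A$. By \eqref{eq:heavy}, there are fewer than $B^2\le2^{|A|}$ patterns. Hence $\Pdim(\cF)\le2\log_2B\le d$, for every choice of $\sigma$.

\textbf{Step 4: the disagreement coefficient.}
Choose the bits $\sigma(x,v)$ independently and uniformly. We show that, with positive probability, there is no $\gamma$-star with $35s$ points. Lemma~\ref{lm:star-converse} then gives $\theta(\cF,\gamma/4)\le5040s\le\theta$.

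Suppose such a star exists, with center $f_{w_0}$ and pairs $(x_i,f_{w_i})$. Order it so that $k_i=\ell_{w_0}(x_i)$ is nondecreasing. Split the indices into three consecutive blocks $I$, $J$, $T$ of sizes $s$, $32s$, $2s$. Let $k=\max_{i\in I}k_i$ and $k'=\max_{j\in J}k_j$. By the star conditions and Step 2, every $i$ satisfies
\begin{equation}\label{eq:levels}
\ell_{w_i}(x_i)\ne k_i\qquad\text{and}\qquad\#\{j\ne i:\ell_{w_i}(x_j)\ne k_j\}\le256L^2 .
\end{equation}

\emph{The block $I$ supplies many different prefixes.} For $i\in I$, whether $\ell_w(x_i)=k_i$ depends only on $w|k^+$. So $w_i|k^+\ne w_0|k^+$. If $i,i'\in I$ and $w_i|k^+=w_{i'}|k^+$, then $\ell_{w_i}(x_{i'})\ne k_{i'}$. By \eqref{eq:levels}, each prefix of depth $k^+$ is therefore shared by at most $256L^2+1$ indices in $I$. By \eqref{eq:sizes}, we can select $\nu$ witnesses from $I$ with different prefixes. Let $u_1,\dots,u_\nu$ be their ancestors at depth $(k')^+$, and put $u_0=w_0$. Since $k\le k_j\le k'$ for $j\in J$,
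\begin{equation}\label{eq:distinct}
u_0|k_j^+,\ u_1|k_j^+,\ \dots,\ u_\nu|k_j^+\quad\text{are distinct for each }j\in J .
\end{equation}

\emph{The block $T$ limits the choices for these prefixes.} Let $A=\{x_j:j\in T\}$. By \eqref{eq:levels}, each selected witness has level at least $k'$ on at least $2s-256L^2\ge t$ points of $A$. Its ancestor at depth $k'$ is thus $A$-heavy. So each of $u_1,\dots,u_\nu$ is among the nodes counted in \eqref{eq:heavy}, of which there are at most $B^2\le e^s$.

Call a tuple $(w_0,(x_j)_{j\in J\cup T},u_1,\dots,u_\nu)$ \emph{admissible} if the $x_j$ are distinct, the nodes $u_1,\dots,u_\nu$ have depth $(k')^+$ and are counted in \eqref{eq:heavy}, and \eqref{eq:distinct} holds. Admissibility does not depend on $\sigma$. The number of admissible tuples is at most $B^LN^{34s}e^{s\nu}\le e^{3s\nu}$.

\emph{The block $J$ makes each tuple unlikely.} For $1\le i\le\nu$ and $j\in J$, let
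\[
Z_{ij}=\ind\big(\sigma(x_j,u_i|k_j^+)\ne\sigma(x_j,u_0|k_j^+)\big).
\]
If $Z_{ij}=1$, then the selected witness below $u_i$ differs from $f_{w_0}$ at $x_j$ by at least $a$. This follows from the definition of $f_w$ if the two levels agree, and from Step 2 if they do not. The star condition then gives $\sum_jZ_{ij}\le\gamma^2/a^2=s$ for each $i$. So $\sum_{i,j}Z_{ij}\le s\nu$.

For a fixed admissible tuple, \eqref{eq:distinct} shows that the $32s\nu$ variables $Z_{ij}$ are independent fair bits. By Hoeffding's inequality, their sum is at most $s\nu$ with probability at most $e^{-14s\nu}$. A union bound shows that a star with $35s$ points exists with probability at most $e^{-11s\nu}<1$. Fix a choice of $\sigma$ with no such star.

\textbf{Step 5: the number of labels.}
Let $w$ be a uniform leaf, let $\eta=f_w$, and put
\[
n=\Big\lfloor\frac{sL\log B}{100\gamma^2}\Big\rfloor,\qquad\text{so that }n+1\le Q .
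\]
By \eqref{eq:excess}, each point with $h(x)\ne h^\star(x)$ contributes at least $\gamma/N>\eps$ to $\exc(h)$. No point contributes negatively. A successful classifier is therefore exactly the indicator of $R_w$. By (i) and (ii), one classifier succeeds for at most $H$ leaves.

Let $x_1,\dots,x_n$ be the queries. We describe their levels by a short advice string. For each depth $k\in[L]$, consider the first $t$ distinct queried points that lie in $R_{w|k}$. List the times at which they are first queried, padding with zeros if there are fewer than $t$. If the list is full, also record the rank of $w|k$, in a fixed order, among the at most $H$ nodes whose sets contain these $t$ points. The advice takes values in a set $\cZ$ with
\[
|\cZ|\le\big((n+1)^tH\big)^L\le B^{3L/8}.
\]
The advice and $x_1,\dots,x_i$ determine whether $x_i\in R_{w|k}$. If $t$ times in $[i]$ are listed for depth $k$, then $w|k$ itself is determined. Otherwise, $x_i\in R_{w|k}$ exactly when $x_i=x_j$ for a listed time $j\in[i]$.

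Thus the advice and $x_1,\dots,x_i$ determine $b_{\ell_w(x_i)}$, which is within $a$ of $f_w(x_i)$. Lemma~\ref{lm:advice} gives
\[
I(w;y)+\log2\le\tfrac38L\log B+6na^2+\log2\le\tfrac12L\log B .
\]
Since $\log(B^L/H)\ge\frac78L\log B$, \eqref{eq:fano} bounds the success probability by $4/7<2/3$. By \eqref{eq:sizes}, $n\ge c\,\theta\min\{\theta,d\}L/\gamma^2$.

\textbf{Step 6: the term $\log(1/\eps)$.}
Use the class $\cF_+$, with $s$, $a$ and $N$ now as in Example~\ref{ex:threshold}, and let $w$ be uniform on $[N]$. Put $n=\lfloor s\log N/(100\gamma^2)\rfloor$. Since $\log(1/\eps)\ge50\Lambda$, we have $N\ge(\theta/\gamma)^{48}$ and $\log N\ge\frac12\log(1/\eps)$. In particular, $n+1\le N^{3/8}$.

Let the advice be the first time at which the point $(w,1)$ is queried, or zero if it never is. Together with $x_1,\dots,x_i$, this determines $\eta_w(x_i)$. Lemma~\ref{lm:advice} gives $I(w;y)+\log2\le\frac12\log N$. By Lemma~\ref{lm:threshold} and \eqref{eq:fano} with $H=1$, the success probability is at most $\frac12$.
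\end{proof}

\subsection{Supporting lemmas}\label{app:support}

The first lemma adapts the partition of \citet{hanneke2015} to real-valued classes.

\begin{lemma}\label{lm:partition}
Suppose $\eta\in\cF$ and $\Pdim(\cF)<\infty$. For every $\xi>0$, finitely many unlabeled examples suffice to build a finite partition that satisfies $\E_{\cD}|\eta-\bar\eta|\le\xi$ with probability at least $1-\delta/5$.
\end{lemma}
\begin{proof}
The class $\{|f-f'|:f,f'\in\cF\}$ has empirical $L_1$ covering numbers at most $\mathcal N(\tau/2)^2$ at scale $\tau$. It therefore obeys a uniform law of large numbers at a rate independent of $\cD$. Draw enough examples that, with probability $1-\delta/5$, all empirical $L_1$ distances in $\cF$ are within $\xi/8$ of the true ones.

Let $G\subseteq\cF$ be a finite empirical $(\xi/8)$-cover. Then some $g\in G$ has $\E|\eta-g|\le\xi/4$. Partition $\cX$ by the value of the vector $(\lfloor2g'(x)/\xi\rfloor)_{g'\in G}$. The cell averages $\bar g$ of $g$ satisfy $|g-\bar g|\le\xi/2$. By Jensen's inequality, $\E|\bar g-\bar\eta|\le\xi/4$. The three bounds sum to $\xi$.
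\end{proof}

\begin{lemma}\label{lm:advice}
Let $w$ be a random element of a finite set. A deterministic learner queries $x_1,\dots,x_n$ adaptively and receives labels $y_i\sim\mathrm{Ber}(f_w(x_i))$. Suppose $|f_w-g_w|\le a$ for some functions $g_w:\cX\to[\frac14,\frac34]$. Suppose also that there are a map $z(w,y)$ into a finite set $\cZ$ and a decoder $\psi$ such that
\[
\psi\big(z(w,y),x_1,\dots,x_i\big)=g_w(x_i)\qquad\text{for all }w,\ y\in\{0,1\}^n\text{ and }i\le n .
\]
Then $I(w;y)\le\log|\cZ|+6na^2$.
\end{lemma}
\begin{proof}
Set $\psi=\frac12$ on inputs that never occur. For fixed $z\in\cZ$, let $P'_z$ be the law of the labels when $y_i\sim\mathrm{Ber}(\psi(z,x_1,\dots,x_i))$. This is a probability distribution because $x_1,\dots,x_i$ depend only on earlier labels. Let $P'$ be the average of the $P'_z$, and let $P_w$ be the true law of $y$ given $w$. Then
\[
I(w;y)\le\E\log\frac{P_w(y)}{P'(y)}\le\log|\cZ|+\E\log\frac{P_w(y)}{P'_{z(w,y)}(y)} .
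\]
By the decoding property, $P'_{z(w,y)}(y)=\prod_ig_w(x_i)^{y_i}(1-g_w(x_i))^{1-y_i}$. The last expectation therefore equals $\sum_i\E\,\mathrm{kl}(f_w(x_i)\,\|\,g_w(x_i))$. Each term is at most $6a^2$, because $\mathrm{kl}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:extensions}}

We use the notation of Example~\ref{ex:threshold}. By Lemma~\ref{lm:threshold}, a successful learner identifies $w$. Both proofs rely on Lemma~\ref{lm:needle} below.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Take $K=50U^2$, so that the $U$ examples are distinct with probability at least $0.99$. Let $k$ be the largest odd integer with $(k+1)\log_2(2NK)\le d$. The assumption on $d$ gives $k\ge11$ and $k\ge c\,d/\log(U/\eps)$.

There is a family $\Sigma$ of at most $(2NK)^k$ sign functions whose uniformly random member has $k$-wise independent uniform values. For instance, embed $\cX$ in a binary field of size less than $2NK$, and take one bit of a random polynomial of degree less than $k$. Then $\Pdim(\cF_\Sigma)\le\log_2|\cF_\Sigma|\le d$, and $\theta(\cF_\Sigma,\gamma/4)\le\theta$ by Lemma~\ref{lm:threshold}. Let
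\[
n\le\min\Big\{\frac{ks}{200\gamma^2},\ \frac N{1100\gamma^2}\Big\}.
\]

Fix $w$, the learner's randomness and a pool of distinct examples. A label sequence $y$ determines the queried points $x_i$, which are distinct and at most $n$ in number. Consider the probability of $y$ under $f_{w,\sigma}$, averaged over $\sigma\in\Sigma$, divided by its probability under $\eta_w$. This ratio is
\[
\E_\sigma\prod_i\big(1+c_i\sigma(x_i)\big)=\frac{\E_\sigma e^Y}{\prod_i\cosh\beta_i},\qquad Y=\sum_i\beta_i\sigma(x_i),\quad\beta_i=\operatorname{artanh}c_i .
\]
Here the $c_i$ do not depend on $\sigma$, and $|c_i|\le4a\le\frac12$. Thus $|\beta_i|\le5a$ and $V:=\sum_i\beta_i^2\le25na^2\le k/8$.

Since $k$ is odd, $e^Y$ is at least its Taylor polynomial of degree $k$. The mean of this polynomial is the same as for fully independent signs. For such signs, $\E e^Y=\prod_i\cosh\beta_i\ge1$, the odd moments vanish, and $\E Y^{2j}/(2j)!\le(V/2)^j/j!$. The ratio is therefore at least
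\[
1-\sum_{j>k/2}\frac{(V/2)^j}{j!}\ge1-2^{-k/2}e^{k/8}\ge0.9 .
\]
This holds for every $y$, so the two laws of $y$ are within $0.1$ in total variation. By Lemma~\ref{lm:needle}, the success probability for uniform $w$ and $\sigma$ is at most $0.5+0.1+0.01<2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Give the learner the class $\cF_+$, and let $\eta=\eta_w$ with $w$ uniform. Since $s\ge64$, we have $s\ge\frac{64}{65}\cdot\frac\theta{720}$. So the misspecification is at most $a\le28\gamma/\sqrt\theta$. By Lemmas~\ref{lm:threshold} and~\ref{lm:needle}, these problems require $N/(1100\gamma^2)\ge c/(\eps\gamma)$ labels.
\end{proof}

\subsection{Supporting lemma}

\begin{lemma}\label{lm:needle}
Let $w$ be uniform on $[N]$ and let $\eta=\eta_w$. A learner that uses $n\le N/(1100\gamma^2)$ labels identifies $w$ with probability at most $\frac12$.
\end{lemma}
\begin{proof}
This is the standard change of measure argument. Let $P_w$ be the law of the interaction under $\eta_w$, and let $P_0$ be its law under the constant function $\frac12-3\gamma$. Let $n_w$ count the queries with first coordinate $w$. By the chain rule,
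\[
\mathrm{KL}(P_0\,\|\,P_w)=\E_0[n_w]\cdot\mathrm{kl}(\tfrac12-3\gamma\,\|\,\tfrac12+2\gamma)\le134\gamma^2\,\E_0[n_w].
\]
Since $\sum_wn_w\le n$ and $N\ge4$, the inequalities of Pinsker and Jensen give
\[
\frac1N\sum_wP_w(\wh w=w)\le\frac1N+\sqrt{\frac{67\gamma^2n}{N}}\le\frac12 .\qedhere
\]
\end{proof}

\end{document}
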